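\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \P {\mathbb{P}}
\def \e {\varepsilon}
\def \d {\delta}
\def \s {\sigma}
\def \one {\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}
\title[Subarrays of large arrays]
  {Subarrays of large arrays: random and optimal decay of the cut norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the cut norm of an array of order $r$ must decrease
when only a fraction $\d$ of the indices is kept in each direction.
If the indices are random, the sharp factor is $\d^{\min\{(r+1)/2,\,2\}}$.
If they may be chosen and the array has equal sides, the critical exponent
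is $\min\{(r+1)/2,\,3\}$. Thus random selection is optimal for $r \le 3$
and loses a power of $\d$ for every $r \ge 4$, and both exponents eventually
stop growing with $r$. No bound depends on the size of the array.
The selection theorem is an analogue for the cut norm of a theorem of Kashin
and Tzafriri. Its proof combines a volume argument, small ball estimates for
matrix series, and Grothendieck's inequality.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the cut norm of subarrays of a large array
$A = (A_{i_1 \ldots i_r})$ of order $r \ge 2$. This norm is defined by
$$
\|A\|_C = \max_{I_1, \ldots, I_r}
  \Big| \sum_{i_1 \in I_1, \ldots, i_r \in I_r} A_{i_1 \ldots i_r} \Big|.
$$
It measures the discrepancy of hypergraphs, and it is equivalent to the norm
of $A$ as a multilinear form on $\ell_\infty$. It can only decrease when
$A$ is restricted to a box $Q = Q_1 \times \cdots \times Q_r$. Suppose that each
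$Q_l$ contains a fraction $\d$ of the indices. We ask two questions:
\begin{enumerate}
\item which power of $\d$ is gained, for every $A$, by a random box?
\item can one gain a higher power by choosing the box?
\end{enumerate}
An array of random signs with side $n$ has cut norm of order $n^{(r+1)/2}$,
and no array of signs does better. This suggests the exponent $(r+1)/2$ in
both problems. For matrices it is correct, by the work of Rudelson and
Vershynin \cite{RV}. The general answer turns out to be as follows.
$$
\begin{array}{l|cccc}
\text{order } r & 2 & 3 & 4 & \ge 5 \\ \hline
\text{exponent for a random box} & 3/2 & 2 & 2 & 2 \\
\text{critical exponent for the best box (equal sides)} & 3/2 & 2 & 5/2 & 3
\end{array}
$$
Throughout, $C$ and $c$ stand for positive constants that depend only on $r$,
unless another dependence is indicated.

\subsection{Random subarrays: the exponent stops at two}

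A {\em random box of density $\d$} is obtained by putting each index into
each $Q_l$ with probability $\d$, all choices being independent. We write
$A|_Q$ for the restriction of $A$ to $Q$. For matrices, it is proved in
\cite[Section 4]{RV} that $\E \|A|_Q\|_C$ is at most a constant times
$\d^2 \|A\|_C$ plus $\d^{3/2}$ times the total Euclidean length of the rows
and columns. By Littlewood's inequality this is $O(\d^{3/2} \|A\|_C)$.

Arrays of higher order have been studied because of their role in constraint
satisfaction problems, starting with Alon, Fernandez de la Vega, Kannan and
Karpinski \cite{AFKK}. The optimal sample complexity for these problems was
found recently, see Bei and Wu \cite{BW} and, for Max-Cut, Bender and
Krauthgamer \cite{BK}. For an array of side $n$, \cite[Theorem 2]{BW} bounds
the expected norm by $\d^r$ times the original norm plus an error of order
$\d^{r-1/2} n^{(r-1)/2} \|A\|_F$. For random signs, however,
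$n^{(r-1)/2} \|A\|_F$ exceeds $\|A\|_C$ by a factor of order $n^{(r-2)/2}$.
So for $r \ge 3$ this estimate does not give a decay relative to
$\|A\|_C$ that is uniform in $n$. The uniform rate is the following.

\begin{theorem} \label{t: random}
  Let $A$ be an array of order $r \ge 2$, and let $Q$ be a random box of
  density $\d \in (0,1)$. Then
  $$
  \E \|A|_Q\|_C \le C \, \d^{\min\{(r+1)/2,\, 2\}} \, \|A\|_C.
  $$
\end{theorem}

\begin{remark}[Optimality]
  For every $r$ and $\d$, the reverse inequality holds with a constant $c$
  for some nonzero array with equal sides, see
  Section~\ref{s: random optimality}. We also give a two-sided estimate
  for each individual array, Proposition~\ref{p: two-sided}.
\end{remark}

\subsection{The best subarrays: the exponent stops at three}

For the spectral norm, selection is known to improve on sampling.
A theorem of Kashin and Tzafriri (see \cite{V} and \cite[Section 1.3]{RV})
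finds $\d n$ rows of an $n \times n$ matrix $A$ that form a matrix of norm
$O(\sqrt{\d}\, \|A\|_2 + \|A\|_F/\sqrt{n})$, while random rows incur a
logarithmic factor and are sensitive to the longest rows. For the cut norm of
matrices, selection does not improve the worst-case rate. Our main result shows
that it does so from order four on. Call an array {\em cubical of side $n$} if
its format is $n \times \cdots \times n$.

\begin{theorem} \label{t: best}
  Let $r \ge 2$, and let $\beta > 0$ satisfy $\beta \le (r+1)/2$ and
  $\beta < 3$. Let $A$ be a cubical array of order $r$ and side $n$.
  Then for every integer $1 \le q \le n$ there is a box $Q$ with
  $|Q_1| = \cdots = |Q_r| = q$ such that
  $$
  \|A|_Q\|_C \le C(r,\beta) \Big( \frac{q}{n} \Big)^{\beta} \|A\|_C.
  $$
\end{theorem}

\begin{remark}[Optimality]
  The theorem fails for every $\beta > \min\{(r+1)/2,\,3\}$, see
  Proposition~\ref{p: best optimality}. For $r \le 4$ the rate is therefore
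  known up to a constant factor; it is $(q/n)^{5/2}$ for $r = 4$.
  For $r \ge 5$ the critical exponent is $3$. We do not know whether the
  endpoint $\beta = 3$ itself is admissible.
\end{remark}

\begin{remark}[Equal sides]
  The assumption on the format cannot be dropped. For rectangular arrays the
  best box has the same worst-case rate as a random one, see
  Section~\ref{s: best optimality}.
\end{remark}

\subsection{Selection with exponentially small probability}

The boxes in Theorem~\ref{t: best} can be rare, so an estimate of the
expectation will not find them. We show instead that a random box is good with
a probability which, although exponentially small, exceeds the probability
that the box has a short side.

Two recent ideas make this possible. Reis and Rothvoss \cite{RR}, in their
construction of linear-size $\ell_1$ sparsifiers, observed that the volume left
after subtracting a zonotope from a convex body is convex in the length of each
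segment. We apply their argument to the sublevel sets of a multilinear form,
which are convex only along coordinate lines. This replaces the random box by a
small cube with a random center. Expanding the form around the center, we find
that the terms of degree three and higher already decay fast enough.
The other terms are controlled by spectral norms of random matrices. These we
bound, with no logarithm of the dimension, using the small ball estimates from
the proof of the Matrix Spencer conjecture by Akbas and Sra \cite{AS}.
Finally, we iterate the selection along a sequence of densities chosen so that
the constants do not accumulate.

\section{Notation}

We write $[n] = \{1, \ldots, n\}$ and $t_+ = \max\{t,0\}$.
The spectral norm of a matrix and the Euclidean norm of a vector are denoted by
$\|\cdot\|_2$. The Frobenius norm $\|A\|_F$ is the Euclidean norm of the list
of entries of $A$. The $r$ index positions are called {\em modes}.
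Fixing the index in one mode gives a {\em slice}.

We identify a real array $A$ with the form
$$
A(x) = \sum_{i_1, \ldots, i_r} A_{i_1 \ldots i_r} \, x^1_{i_1} \cdots x^r_{i_r},
\qquad x = (x^1, \ldots, x^r),
$$
and put $\|A\| = \max\{ |A(x)| : \|x\|_\infty \le 1\}$.
Since $\|A\|_C \le \|A\| \le 2^r \|A\|_C$, we work with $\|A\|$ from now on.
For a box $Q$, we let $\one_Q = (\one_{Q_1}, \ldots, \one_{Q_r})$.

For $S \subseteq [r]$, let $A_S(x)$ be the array of order $|S|$ obtained by
substituting $x^l$ in the modes $l \notin S$ and leaving the other modes free.
In particular $\|A_\emptyset(x)\| = |A(x)|$. If $\|x\|_\infty \le 1$, then
$\|A_S(x)\|$ increases with $S$ and is at most $\|A\|$. By multilinearity,
\begin{equation} \label{expansion}
  \max_{\|w\|_\infty \le 1} |A(x + \eta w)|
  \le \sum_{S \subseteq [r]} \eta^{|S|} \|A_S(x)\|, \qquad \eta > 0.
\end{equation}

Let $\e^l_i$ be independent random signs. Iterating the Khinchine--Kahane
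inequality gives, for $m \le r$ and vectors $W_{i_1 \ldots i_m}$ in a
Euclidean space,
\begin{equation} \label{Khinchine}
  \Big( \sum \|W_{i_1 \ldots i_m}\|_2^2 \Big)^{1/2}
  \le C \, \E \Big\| \sum \e^1_{i_1} \cdots \e^m_{i_m} W_{i_1 \ldots i_m} \Big\|_2.
\end{equation}
Applied to the slices $A_i$ in a mode $l$, this yields Littlewood's mixed
norm inequality
\begin{equation} \label{Littlewood}
  \sum_i \|A_i\|_F \le C \, \E \|A_{\{l\}}(\e)\| \le C \|A\|.
\end{equation}

A partition of the modes into two nonempty sets, one indexing the rows and the
other the columns, turns $A$ into a matrix called a {\em flattening}.
We let $\s(A)$ be the largest spectral norm of a flattening. For a cubical
array of side $q$ and order at least two, we set
$$
\tau(A) = \max\{ \s(A), \ \|A\|_F / \sqrt{q} \}.
$$

A function is {\em separately convex} if it is convex in each scalar variable.
Such functions satisfy Jensen's inequality for random vectors with independent
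coordinates.

\section{The decay for random subarrays}

This section contains the proof of Theorem~\ref{t: random} and the examples
that match it. The main step separates the selection of a coordinate into a
sparse random sign and a small free perturbation.

\subsection{A two-sided estimate}

An estimate of the following kind can also be reached by repeating, in each
mode, the symmetrization and contraction argument of \cite{RV}.
We give a direct proof.

\begin{proposition} \label{p: two-sided}
  Let $Q$ be a random box of density $\d \le 1/4$. Let
  $\xi = (\xi^1, \ldots, \xi^r)$ have independent coordinates that take the
  values $1, -1, 0$ with probabilities $\d, \d, 1 - 2\d$. Then
  $$
  c \sum_{S \subseteq [r]} \d^{|S|} \, \E \|A_S(\xi)\|
  \le \E \|A|_Q\|
  \le C \sum_{S \subseteq [r]} \d^{|S|} \, \E \|A_S(\xi)\|.
  $$
\end{proposition}

\begin{proof}
Put $\eta = \d/(1-2\d) \le 2\d$. Let $\varphi$ be a convex function on $\R$,
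and let $s \in \{-1,1\}$ maximize it on $[-1,1]$. By convexity,
$(1-\d) \varphi(0) \le \d \varphi(-s) + (1-2\d) \varphi(\eta s)$.
Adding $\d \varphi(s)$, we get
\begin{equation} \label{one coordinate}
  (1-\d) \varphi(0) + \d \max_{[-1,1]} \varphi
  \le \E \max_{|w| \le 1} \varphi(\xi^l_i + \eta w).
\end{equation}
The norm $\|A|_Q\|$ is the maximum of $|A(x)|$ over a product of independent
random sets, each equal to $[-1,1]$ with probability $\d$ and to $\{0\}$
otherwise. Replace these sets, one at a time, by the sets
$\xi^l_i + [-\eta, \eta]$. Given all the other sets, the maximum of $|A(x)|$
over them is a convex function of $x^l_i$. So by \eqref{one coordinate} no
replacement decreases the expected maximum, and
$$
\E \|A|_Q\| \le \E \max_{\|w\|_\infty \le 1} |A(\xi + \eta w)|.
$$
The upper bound now follows from \eqref{expansion}.

For the lower bound, fix $S$. For $l \notin S$, erase each coordinate of
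$\xi^l$ with probability $1/2$ to get a vector $\zeta^l$, and realize $Q_l$ as
its support. Take the sets $Q_l$, $l \in S$, independently. The restriction of
$A_S(\zeta)$ to $\prod_{l \in S} Q_l$, extended by zeros, has norm at most
$\|A|_Q\|$. Its conditional expectation given $\xi$ equals
$2^{|S|-r} \d^{|S|} A_S(\xi)$. Apply Jensen's inequality and sum over $S$.
\end{proof}

\subsection{Proof of Theorem \ref{t: random}}

We may assume that $\d \le 1/4$ and $\|A\| = 1$. In
Proposition~\ref{p: two-sided}, each term with $|S| \ge 2$ is at most $\d^2$.
If $S = \{l\}$ and $A_i$ are the slices in mode $l$, then the Cauchy--Schwarz
inequality and \eqref{Littlewood} give
$$
\d \, \E \|A_{\{l\}}(\xi)\|
\le \d (2\d)^{(r-1)/2} \sum_i \|A_i\|_F \le C \d^{(r+1)/2}.
$$
Finally, $\E |A(\xi)| \le 2\d \, \E \|A_{\{1\}}(\xi)\|$, because
$\E |\xi^1_i| = 2\d$. Summing these bounds proves the theorem. \qed

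\begin{remark}[Principal subarrays]
  Suppose that $A$ is cubical and vanishes whenever two indices coincide.
  Then Theorem~\ref{t: random} also holds when $Q_1 = \cdots = Q_r$ is a single
  random set. Indeed, for a uniformly random map $\chi : [n] \to [r]$, let
  $A^\chi$ keep only the entries with $\chi(i_l) = l$ for all $l$.
  Then $A = r^r \, \E A^\chi$ and $\|A^\chi\| \le \|A\|$. The modes of $A^\chi$
  use disjoint sets of indices, so they are sampled independently.
\end{remark}

\subsection{Optimality} \label{s: random optimality}

We use two constructions, both of which reappear in
Section~\ref{s: best optimality}.

The first is classical and goes back to Kahane, Salem and Zygmund. By
Hoeffding's inequality and a union bound over $2^{rn}$ sign vectors, there is
a cubical array $A$ of signs with $\|A\| \le C n^{(r+1)/2}$.
By \eqref{Littlewood},
\begin{equation} \label{signs}
  \|A|_Q\| \ge c \, (q/n)^{(r+1)/2} \|A\|
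  \qquad \text{whenever all } |Q_l| \ge q.
\end{equation}
Letting $n \to \infty$ with $\d$ fixed, we see that Theorem~\ref{t: random}
is sharp for $r \le 3$.

In the second construction, $p$ of the modes specify which coordinates are read
in the others. Let $p < r$, let $a_1, \ldots, a_N \in \{-1,1\}^n$, and let
$h(k) = (h_{p+1}(k), \ldots, h_r(k))$, $k \in [N]$, be distinct tuples of
indices. Define
\begin{equation} \label{pointer}
  A(x) = \sum_{k=1}^N \ \prod_{l \le p} \frac{\ip{a_k}{x^l}}{n}
    \ \prod_{l > p} x^l_{h_l(k)}.
\end{equation}
H\"older's inequality gives
\begin{equation} \label{pointer upper}
  \|A\| \le \max_{y \in [-1,1]^n} \sum_{k=1}^N \Big| \frac{\ip{a_k}{y}}{n} \Big|^p.
\end{equation}
On the other hand,
\begin{equation} \label{pointer lower}
  \|A|_Q\| \ge \prod_{l \le p} \frac{|Q_l|}{n}
  \qquad \text{if some } h(k) \text{ lies in } Q_{p+1} \times \cdots \times Q_r.
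\end{equation}
To see this, let $x^l$ be the restriction of $a_k$ to $Q_l$ for $l \le p$, and
the coordinate vector with index $h_l(k)$ for $l > p$. Only the $k$-th term of
\eqref{pointer} survives.

For $r \ge 3$, take $p = 2$ and $N = n$. Let $a_k$ be the rows of a Hadamard
matrix, and let $h(k) = (k, \ldots, k)$. (For $r = 3$ this is the threefold
Forrelation form of Aaronson and Ambainis \cite{AA}.) Then $\|A\| \le 1$ by
\eqref{pointer upper} and orthogonality, whereas \eqref{pointer lower} gives
$$
\E \|A|_Q\| \ge \d^2 \big( 1 - (1 - \d^{r-2})^n \big).
$$
The right side tends to $\d^2$ as $n \to \infty$. Hence
Theorem~\ref{t: random} is sharp for all $r$.

\section{The decay for the best subarrays}

We now prove Theorem~\ref{t: best} and show that its exponent cannot be raised.
The selection will control three quantities at once: $\|A\|$, $\s(A)$ and
$\|A\|_F$. We first develop the probability estimates, then carry out one step
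of the selection, and then iterate.

\subsection{Small ball estimates for contractions of an array}

We use the following result of Akbas and Sra
\cite[Proposition 2.6 and (2.28)]{AS}.

\begin{lemma}[Akbas, Sra] \label{l: AS}
  Let $H_1, \ldots, H_q$ be symmetric matrices with
  $\|\sum H_i^2\|_2 \le 1/16$, and let $g$ be a standard Gaussian vector in
  $\R^q$. Write
  $$
  X = \sum_i g_i H_i = \begin{pmatrix} a & b^T \\ b & Y \end{pmatrix},
  $$
  where $a$ is a scalar. Let $\nu$ be the probability measure whose density
  with respect to the law of $g$ is proportional to
  $\det(I - Y^2)^4 \, \one_{\{\|Y\|_2 < 1\}}$. Then
  $$
  \E_\nu \, a^2 \le \E \, a^2, \qquad
  \E_\nu \, b^T (I - Y^2)^{-1} b \le (8 - 4\sqrt{3})^2 \, \E \|b\|_2^2.
  $$
\end{lemma}

In \cite{AS} this leads to a small ball bound that is exponential in the size
of the matrices. Our flattenings are too large for that, so we repeat the last
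step of their argument, keeping track of the Frobenius norm. Estimates of this
form for random signs appear in \cite{AS2}.

\begin{lemma} \label{l: small ball}
  Let $M_1, \ldots, M_q$ be rectangular matrices of the same size such that
  $\|\sum M_i M_i^T\|_2 \le \lambda^2$ and $\|\sum M_i^T M_i\|_2 \le \lambda^2$.
  If $y$ is uniformly distributed in $[-1,1]^q$, then
  $$
  \P \Big\{ \Big\| \sum_i y_i M_i \Big\|_2 \le 8 \lambda \Big\}
  \ge \exp \Big( - \frac{2}{\lambda^2} \sum_i \|M_i\|_F^2 \Big).
  $$
\end{lemma}

\begin{proof}
The uniform law on $[-1,1]$ gives every symmetric interval at least its
standard Gaussian measure. By Kanter's theorem \cite{K}, the product measures
compare in the same way on all symmetric convex sets. We may thus replace $y$
by $g$. Let
$$
H_i = \frac{1}{8\lambda} \begin{pmatrix} 0 & M_i \\ M_i^T & 0 \end{pmatrix},
\qquad
Z(X) = \E \big[ \det(I - X^2)^4 \, \one_{\{\|X\|_2 < 1\}} \big],
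$$
so that $\|\sum H_i^2\|_2 \le 1/64$. In the notation of Lemma~\ref{l: AS}, put
$p_\pm = b^T (I \pm Y)^{-1} b$. Taking Schur complements in $I \pm X$, we obtain
$$
Z(X) / Z(Y) = \E_\nu \big[ (1 + a - p_+)_+ (1 - a - p_-)_+ \big]^4.
$$
Since $p_\pm \ge 0$, the expression in brackets is at least
$$
1 - a^2 - 2(p_+ + p_-) = 1 - a^2 - 4 \, b^T (I - Y^2)^{-1} b.
$$
Let $s = \E (a^2 + \|b\|_2^2) = \sum_i \|H_i e_1\|_2^2 \le 1/64$. The inequality
$t^4 \ge 1 - 4(1-t)$ and Lemma~\ref{l: AS} give
$Z(X)/Z(Y) \ge 1 - 20 s \ge e^{-40 s}$. The matrix $Y$ satisfies the same
variance bound as $X$. By induction on the size, with $Z = 1$ for the empty
matrix,
$$
\P \{ \|X\|_2 < 1 \} \ge Z(X) \ge \exp \Big( -40 \sum_i \|H_i\|_F^2 \Big).
$$
It remains to note that $\|H_i\|_F^2 = \|M_i\|_F^2 / (32 \lambda^2)$.
\end{proof}

The quantity $\tau$ is designed so that this lemma can be applied to one mode
after another.

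\begin{lemma} \label{l: contractions}
  Let $A$ be cubical of side $q$, let $0 < \kappa \le 1$, and let $x$ be
  uniformly distributed in $[-1,1]^{rq}$. With probability at least
  $e^{-\kappa q}$,
  $$
  \|A_S(x)\| \le C \kappa^{-r/2} \, q \, \tau(A)
  \qquad \text{for all $S$ with } |S| \le 2.
  $$
\end{lemma}

\begin{proof}
For $0 \le l \le r$, let $\mathcal{F}_l$ be the family of arrays $A_S(x)$ with
$|S| \ge 2$ and $S \supseteq \{l+1, \ldots, r\}$. It depends only on
$x^1, \ldots, x^l$, and $\mathcal{F}_0 = \{A\}$.

Fix $x^1, \ldots, x^{l-1}$, and suppose that $\tau \le t$ on
$\mathcal{F}_{l-1}$. Every new member of $\mathcal{F}_l$ has the form
$\sum_i x^l_i B_i$, where $B_i$ are the slices in mode $l$ of some
$B \in \mathcal{F}_{l-1}$ of order at least three. Flatten all these slices in
the same way to get matrices $M_i$. Placing the $M_i$ side by side, or one
above another, produces a flattening of $B$. Therefore
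$$
\Big\| \sum M_i M_i^T \Big\|_2 \le t^2, \qquad
\Big\| \sum M_i^T M_i \Big\|_2 \le t^2, \qquad
\sum \|M_i\|_F^2 \le q t^2.
$$
The same bounds hold if $M_i$ is $B_i / \sqrt{q}$ written as one column,
since then $\sum \|M_i\|_F^2 \le t^2$.

Altogether there are at most $4^r$ such sequences $(M_i)$. Apply
Lemma~\ref{l: small ball} to their block diagonal sum, with
$\lambda = (2r 4^r/\kappa)^{1/2} t$. With probability at least
$e^{-\kappa q/r}$ over $x^l$, we get $\tau \le 8\lambda$ on $\mathcal{F}_l$.

After $r$ steps we have $\tau \le C \kappa^{-r/2} \tau(A)$ on $\mathcal{F}_r$,
with probability at least $e^{-\kappa q}$. A $q \times q$ matrix $M$ satisfies
$\|M\| \le q \|M\|_2$, which proves the claim for $|S| = 2$. Smaller sets are
covered by monotonicity in $S$.
\end{proof}

\subsection{The probability of a good box}

In this subsection $A$ is cubical of side $q$, and $Q$ is a random box of
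density $\rho \in (0,1)$. The next lemma adapts the argument of
\cite[Section 3]{RR}.

\begin{lemma} \label{l: volume}
  Let $L \ge 1$ and $\gamma > 0$, and let $x$ be uniformly distributed in
  $[-1,1]^{rq}$. Then
  $$
  \P \{ \|A|_Q\| \le \gamma \}
  \ge e^{-r \rho q / L} \;
  \P \Big\{ \max_{\|w\|_\infty \le 1} |A(Lx + \rho w)| \le \gamma \Big\}.
  $$
\end{lemma}

\begin{proof}
Let $K = \{ z \in [-L-\rho, L+\rho]^{rq} : |A(z)| \le \gamma \}$. For
$t \in [0,1]^{rq}$ put
$$
K_t = \Big\{ z : \ z + \prod_j [-t_j, t_j] \subseteq K \Big\},
\qquad V(t) = \operatorname{vol}(K_t).
$$
Since $A$ is affine in each coordinate, $K$ meets every line parallel to a
coordinate axis in a segment, possibly empty. So does any intersection of
translates of $K$, and in particular $K_t$. Fix all coordinates of $t$ except
$t_j$, and take a line in direction $e_j$. If it meets $K_t$ in a segment of
length $\ell$ when $t_j = 0$, then for general $t_j$ the length is
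$(\ell - 2t_j)_+$. By Fubini's theorem, $V$ is separately convex. Hence
$$
\E \, V(\one_Q) \ge V(\rho, \ldots, \rho)
= (2L)^{rq} \, \P \Big\{ \max_{\|w\|_\infty \le 1} |A(Lx + \rho w)| \le \gamma \Big\}.
$$

Suppose that $K_{\one_Q}$ contains a point $z$. Let $\|y\|_\infty \le 1$, with
each $y^l$ supported in $Q_l$. Averaging over independent signs
$\e_1, \ldots, \e_r$, we have
$$
|A(y)| = \big| \E \, \e_1 \cdots \e_r \,
  A(z^1 + \e_1 y^1, \ldots, z^r + \e_r y^r) \big| \le \gamma.
$$
Thus $V(\one_Q) = 0$ unless $\|A|_Q\| \le \gamma$. As
$V \le (2L + 2\rho)^{rq} \le (2L)^{rq} e^{r\rho q/L}$, the lemma follows.
\end{proof}

With a determinant in place of the volume, the same reasoning gives an estimate
of Kashin--Tzafriri type for the flattenings. (The framework of \cite{RR}
covers spectral sparsification as well.)

\begin{lemma} \label{l: determinant}
  Let $M$ be a flattening of $A$, and let $M_Q$ be the corresponding flattening
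  of $A|_Q$. If $\lambda > 0$ and $\lambda \ge 2 \rho^r \|M\|_2^2$, then
  $$
  \P \{ \|M_Q\|_2^2 \le \lambda \} \ge \exp( -2 \rho^r \|A\|_F^2 / \lambda ).
  $$
\end{lemma}

\begin{proof}
For $t \in [0,1]^{rq}$, multiply each entry $A_{i_1 \ldots i_r}$ of $M$ by
$(t^1_{i_1} \cdots t^r_{i_r})^{1/2}$. Call the result $M(t)$, let $s_j(t)$ be
its singular values, and put $D(t) = \prod_j (1 - s_j(t)^2/\lambda)_+$.

Consider $D$ as a function of one variable $s = t^l_i$. If $l$ is a column mode,
then $M(t) M(t)^T = P_0 + s P_1$ with $P_0, P_1$ positive semidefinite.
If $\|P_0\|_2 \ge \lambda$, then $D$ vanishes for all $s$. Otherwise
$$
D = \det(I - P_0/\lambda) \prod_j (1 - \mu_j s)_+,
$$
where $\mu_j \ge 0$ are the eigenvalues of
$(\lambda I - P_0)^{-1/2} P_1 (\lambda I - P_0)^{-1/2}$. A product of
nonnegative nonincreasing convex functions is convex. For a row mode we argue
with $M(t)^T M(t)$. So $D$ is separately convex, and
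$$
\P \{ \|M_Q\|_2^2 \le \lambda \} \ge \E \, D(\one_Q) \ge D(\rho, \ldots, \rho)
= \det(I - \rho^r M M^T / \lambda).
$$
We conclude using $1 - u \ge e^{-2u}$ for $0 \le u \le 1/2$.
\end{proof}

These estimates combine into one step of the selection.

\begin{proposition} \label{p: step}
  Let $0 < \rho \le \theta \le 1/2$ and $\theta^3 \rho q \ge 8r$. Every cubical
  array $A$ of side $q$ has a cubical subarray $A'$ of side
  $q' \in [(1-\theta)\rho q, \, \rho q]$ such that
  \begin{align}
    \|A'\|_F^2 &\le (1 + \theta) \rho^r \|A\|_F^2, \label{step F} \\
    \s(A') &\le 2 \rho^{r/2} \s(A) + C \rho^{-1} \|A\|_F / \sqrt{q},
      \label{step sigma} \\
    \|A'\| &\le C \theta^{-2r} \rho^3 \|A\| + C \rho^{-4r} q \, \tau(A).
      \label{step cut}
  \end{align}
\end{proposition}

\begin{proof}
Assume that $A \ne 0$, and put $\kappa = \theta^2 \rho / 12$ and
$L = 12 r / \theta^2$. We bound from below the probability that $A' = A|_Q$
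satisfies each inequality. For \eqref{step F} it is at least $\theta/2$, by
Markov's inequality.

For \eqref{step sigma}, apply Lemma~\ref{l: determinant} with
$$
\lambda = 2 \rho^r \s(A)^2 + 2^{r+1} \rho^r \|A\|_F^2 / (\kappa q).
$$
Each of the at most $2^r$ flattenings satisfies $\|M_Q\|_2^2 \le \lambda$ with
probability at least $\exp(-2^{-r} \kappa q)$. Together these events imply
\eqref{step sigma}.

For \eqref{step cut}, note that on the event of Lemma~\ref{l: contractions},
inequality \eqref{expansion} gives
$$
\max_{\|w\|_\infty \le 1} |A(Lx + \rho w)|
\le L^r \sum_S \rho^{|S|} \|A_S(x)\|
\le C L^r \big( \rho^3 \|A\| + \kappa^{-r/2} q \, \tau(A) \big).
$$
Here $L^r \le C \theta^{-2r}$ and $L^r \kappa^{-r/2} \le C \rho^{-4r}$. Since
$r\rho/L = \kappa$, Lemma~\ref{l: volume} shows that \eqref{step cut} holds with
probability at least $e^{-2\kappa q}$.

All these events are preserved when indices are removed from $Q$. By Harris's
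inequality \cite{H}, the probability of their intersection is at least the
product of their probabilities, and hence at least
$(\theta/2) \exp(-\theta^2 \rho q / 4)$. By Chernoff's inequality, the
probability that $|Q_l| < (1-\theta) \rho q$ for some $l$ is at most
$r \exp(-\theta^2 \rho q/2)$. The first bound exceeds the second, because
$\theta^2 \rho q / 4 \ge 2r/\theta > \log(2r/\theta)$. So some box satisfies all
three inequalities and has all sides at least
$q' = \lceil (1-\theta) \rho q \rceil$. Trim its sides to this size.
Finally, $q' \le \rho q$ since $\theta \rho q \ge 1$.
\end{proof}

\subsection{The initial subarray}

To start the iteration we must bound $\tau$ by the cut norm. This is possible
after discarding half of the indices, by a variant of the
Grothendieck--Pietsch factorization.

\begin{lemma} \label{l: initial}
  Every cubical array $A$ of side $n$ has a cubical subarray $A^0$ of side
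  $\lceil n/2 \rceil$ with $\tau(A^0) \le C \|A\| / n$.
\end{lemma}

\begin{proof}
Let $\|A\| = 1$. By \eqref{Littlewood}, after deleting at most $n/4$ slices in the
first mode we are left with slices of Frobenius norm at most $C/n$. By
\eqref{Littlewood} again, the sum of their squared norms is at most $C/n$.

Now fix a partition $[r] = I \cup J$, and modes $l \in I$ and $l' \in J$.
Let $U = (U_i)_{i \in [n]^I}$ and $V = (V_j)_{j \in [n]^J}$ be arrays of vectors
in a Euclidean space $\mathcal{H}$. Put
$$
\alpha_k = \sum_{i :\, i_l = k} \|U_i\|_2^2, \qquad
\alpha'_k = \sum_{j :\, j_{l'} = k} \|V_j\|_2^2.
$$
Apply \eqref{Khinchine} and the Hahn--Banach theorem in $L_1(\mathcal{H})$. For
each $k$ we obtain an $\mathcal{H}$-valued function $u_k$ of the signs
$(\e^m)_{m \in I \setminus \{l\}}$ such that $\|u_k\|_2 \le C \alpha_k^{1/2}$
pointwise and
$$
\E \Big[ u_k \prod_{m \in I \setminus \{l\}} \e^m_{i_m} \Big] = U_i
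\qquad \text{whenever } i_l = k.
$$
Define $v_k$ in the same way from $V$, $J$ and $l'$. The two families depend on
disjoint sets of signs, and $\|A_{\{l,l'\}}(\e)\| \le 1$. So Grothendieck's
inequality yields
\begin{equation} \label{Grothendieck}
  \sum_{i,j} A_{ij} \ip{U_i}{V_j}
  = \E \sum_{k,k'} A_{\{l,l'\}}(\e)_{kk'} \ip{u_k}{v_{k'}}
  \le C_0 \big( \max_k \alpha_k + \max_k \alpha'_k \big).
\end{equation}

On pairs $(\mu, \mu')$ of probability vectors in $\R^n$, consider the affine
functions
$$
\Phi_{U,V}(\mu, \mu') = C_0 \sum_k (\mu_k \alpha_k + \mu'_k \alpha'_k)
  - \sum_{i,j} A_{ij} \ip{U_i}{V_j}.
$$
They form a convex cone, as one sees by taking direct sums of the spaces
$\mathcal{H}$. By \eqref{Grothendieck}, each is nonnegative somewhere. The
minimax theorem then gives one pair $(\mu, \mu')$ at which all of them are
nonnegative.

Delete the indices with $\mu_k > 2^{r+2}/n$ from mode $l$, and those with
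$\mu'_k > 2^{r+2}/n$ from mode $l'$. For scalar arrays $U, V$ of Frobenius norm
one supported on the remaining indices, $\Phi_{U,V}(\mu,\mu') \ge 0$ gives
$\sum A_{ij} U_i V_j \le C/n$. This bounds the spectral norm of the flattening.
Doing this for all partitions removes at most $n/4$ further indices from each
mode, so at least $\lceil n/2 \rceil$ remain. Trim the sides to this size.
\end{proof}

\subsection{Proof of Theorem \ref{t: best}}

Here the constants may also depend on $\beta$. For a cubical array $B$ of side
$m$, define
$$
f = m^{1/2 - \beta} \|B\|_F, \qquad
v = m^{1 - \beta} \s(B), \qquad
u = m^{-\beta} \|B\|.
$$
Let $\eta = \min\{1/4, \, (3-\beta)/3\}$ and $R = 4r + 4$. Apply
Proposition~\ref{p: step} to $B$ with $\theta = \rho^{\eta/(2r)}$, and mark the
quantities of the subarray by primes. The coefficients of $f$, $v$, $u$ in the
resulting bounds for $f'$, $v'$, $u'$ are, respectively, at most
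$$
(1 + C\theta) \rho^{(r+1)/2 - \beta}, \qquad
C \rho^{(r+2)/2 - \beta}, \qquad
C \rho^{3 - \beta - \eta}.
$$
The first exponent is nonnegative, and the other two are at least $2\eta$.
Hence there is $\rho_0 = \rho_0(r,\beta) \in (0,1)$ such that for
$\rho \le \rho_0$ we have $\theta \le 1/2$ and, provided that
$\theta^3 \rho m \ge 8r$,
\begin{equation} \label{recursion}
  f' \le (1 + C\theta) f, \qquad
  v' \le \rho^{\eta} v + \rho^{-R} f, \qquad
  u' \le \rho^{\eta} u + \rho^{-R} (v + f).
\end{equation}

A fixed density would lose a constant factor in $f$ at every step. We use
the densities $\rho_k = \rho_0^k$, $k \ge 1$, starting with the smallest.
The corresponding numbers $\theta_k$ are summable, so
$c_0 = \prod_{k \ge 1} (1 - \theta_k) > 0$. Let $n_0 = \lceil n/2 \rceil$ and
$q_0 = \lceil 8 r \rho_0^{-9} \rceil$. We may assume that
$q_0 \le q \le c_0 n_0$. Indeed, the theorem is trivial if $q > c_0 n_0$ or
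$n < q_0$, and the case $q < q_0 \le n$ follows from the case $q = q_0$ by
trimming.

Let $T \ge 0$ be the largest integer with $c_0 \rho_0^T n_0 \ge q$. We can write
$T = \sum_{k \in J} k$, where $J$ is an initial interval of the positive
integers with at most one element removed. For $k \in J$, let
$$
T_k = \sum_{i \in J, \ i < k} i \ \ge \ \frac{(k-1)(k-2)}{2}.
$$
Starting from the array $A^0$ of Lemma~\ref{l: initial}, perform one step with
density $\rho_k$ for each $k \in J$, in decreasing order of $k$. If $m$ is the
side before step $k$, then
$\rho_k m \ge c_0 \rho_0^{T - T_k} n_0 \ge q \rho_0^{-T_k}$. Since
$\theta_k \ge \rho_k$,
$$
\theta_k^3 \rho_k m \ge q \rho_0^{3k - T_k} \ge q \rho_0^{9} \ge 8r.
$$
So every step is legitimate. The final array $A^*$ has side between $q$ and
$\rho_0^T n_0 \le q/(c_0 \rho_0)$.

Normalize $A$ so that $\|A\| = n^\beta$. By Lemma~\ref{l: initial}, the initial
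values of $f, v, u$ are at most $C$. By \eqref{recursion} and the summability of
$\theta_k$, we have $f \le C$ throughout. The value of $v$ just before step $k$
is then at most
$$
C + C \sum_{j \in J, \ j > k} \rho_0^{-Rj + \eta (T_j - T_k - k)}.
$$
The amount added to $u$ at step $k$ is multiplied by $\rho_0^{\eta T_k}$ in the
later steps. Therefore the final value of $u$ is at most
\begin{multline*}
C + C \sum_{k \in J} \rho_0^{\eta T_k - Rk}
  + C \sum_{j, k \in J, \ k < j} \rho_0^{\eta T_j - Rj - (R + \eta) k} \\
\le C + C \sum_{j \ge 1} j \, \rho_0^{\eta (j-1)(j-2)/2 - (2R+1) j}.
\end{multline*}
The series converges, and its sum depends only on $r$ and $\beta$. Thus
$\|A^*\| \le C q^\beta = C (q/n)^\beta \|A\|$. Trimming $A^*$ to side $q$
finishes the proof. \qed

\subsection{Optimality} \label{s: best optimality}

In the Hadamard example of Section~\ref{s: random optimality} there are only $n$
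tuples $h(k)$, and for $r \ge 4$ a well chosen box avoids them all. With $p = 3$
we can afford $n^{3/2}$ tuples, which is too many to avoid.

\begin{proposition} \label{p: best optimality}
  Let $r \ge 2$ and $\d \in (0,1)$. For all sufficiently large $n$ there is a
  nonzero cubical array $A$ of order $r$ and side $n$ such that
  $$
  \|A|_Q\| \ge c \, \d^{\min\{(r+1)/2, \, 3\}} \|A\|
  $$
  for every box $Q$ whose sides are all at least $\d n$.
\end{proposition}

\begin{proof}
For $r \le 5$ this follows from \eqref{signs}. For $r \ge 6$, use \eqref{pointer}
with $p = 3$ and $N = \lfloor n^{3/2} \rfloor$. By a theorem of Bennett, Goodman
and Newman \cite{BGN}, there is an $N \times n$ matrix of signs whose norm from
$\ell_2^n$ to $\ell_3^N$ is at most $C \max\{n^{1/2}, N^{1/3}\} = C \sqrt{n}$.
Let $a_k$ be its rows. Since $\|y\|_2 \le \sqrt{n}$ on the cube,
\eqref{pointer upper} gives $\|A\| \le C$.

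Choose $h(1), \ldots, h(N)$ from $[n]^{r-3}$ uniformly without replacement.
The probability that they all miss some box $Q_4 \times \cdots \times Q_r$ with
sides at least $\d n$ is at most $2^{(r-3)n} \exp(-\d^{r-3} N)$, which is less
than one for large $n$. Fix a choice that meets every such box. Then
\eqref{pointer lower} gives $\|A|_Q\| \ge \d^3$ for every $Q$ in the statement.
\end{proof}

It remains to explain why the sides must be equal. Let $r \ge 3$, let $m$ be a
power of two, and put $n = N = m^{r-2}$. Use \eqref{pointer} with $p = 2$, with
the rows of a Hadamard matrix, and with a bijection $h : [N] \to [m]^{r-2}$.
The resulting array has format $n \times n \times m \times \cdots \times m$ and
norm at most one. By \eqref{pointer lower}, every box that keeps at least a
fraction $\d$ of each side satisfies $\|A|_Q\| \ge \d^2$. Together with
\eqref{signs} for $r = 2$, this shows that for arrays of arbitrary format no
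selection improves on the rate in Theorem~\ref{t: random}.

\begin{thebibliography}{99}

\bibitem{AA} S. Aaronson, A. Ambainis,
{\em Forrelation: a problem that optimally separates quantum from classical
computing}, SIAM J. Comput. 47 (2018), 982--1038.

\bibitem{AS} E. Akbas, S. Sra,
{\em A proof of the Matrix Spencer conjecture}, arXiv:2608.28816.

\bibitem{AS2} E. Akbas, S. Sra,
{\em Boolean small-ball inequalities for discrepancy theory}, arXiv:2609.20785.

\bibitem{AFKK} N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski,
{\em Random sampling and approximation of MAX-CSPs},
J. Comput. System Sci. 67 (2003), 212--243.

\bibitem{BW} X. Bei, W. Wu,
{\em The optimizer's windfall: bounding hindsight gain under random
restrictions}, arXiv:2611.03468.

\bibitem{BK} I. Bender, R. Krauthgamer,
{\em Optimal sample complexity for Max-Cut}, arXiv:2611.03205.

\bibitem{BGN} G. Bennett, V. Goodman, C. M. Newman,
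{\em Norms of random matrices}, Pacific J. Math. 59 (1975), 359--365.

\bibitem{H} T. E. Harris,
{\em A lower bound for the critical probability in a certain percolation
process}, Proc. Cambridge Philos. Soc. 56 (1960), 13--20.

\bibitem{K} M. Kanter,
{\em Unimodality and dominance for symmetric random vectors},
Trans. Amer. Math. Soc. 229 (1977), 65--85.

\bibitem{RR} V. Reis, T. Rothvoss,
{\em Linear-size $\ell_1$ sparsifiers}, arXiv:2606.28147.

\bibitem{RV} M. Rudelson, R. Vershynin,
{\em Sampling from large matrices: an approach through geometric functional
analysis}, J. ACM 54 (2007), Article 21; arXiv:math/0503442.

\bibitem{V} R. Vershynin,
{\em Coordinate restrictions of linear operators in $l_2^n$},
arXiv:math/0011232.

\end{thebibliography}

\end{document}
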